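# KDA+ Revisited: Understanding Recurrent State Stability through Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta-rule linear attention keeps a whole context in one matrix, so the growth of that matrix must be controlled. For KDA+, Zhang et al. (2026) proved that after $T$ tokens with values of norm at most $V$, the state has Frobenius norm at most $\sqrt{3T/2}\,V$. Their proof uses two matrix factorizations, a constrained inequality in three variables, and a block contraction. We give a short scalar proof of the same bound, with the same constant and no extra assumption. It rests on one observation: each entry of the new state is a convex combination of a delta step and a normalized write. Squaring, summing, and completing a square then gives the result. We also show that the constant $3/2$ is optimal, and we shorten the computation of the exact erasure gain of Gated DeltaNet-2.

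## 1. Introduction

> *"Take care of the pence, and the pounds will take care of themselves."*
> – English proverb

Linear attention replaces a growing key–value cache with a recurrent state of fixed size (Katharopoulos et al., 2020). The delta rule lets a model edit this state (Schlag et al., 2021), and successive architectures have gated the edit ever more finely: Gated DeltaNet (Yang et al., 2025), Kimi Delta Attention (KDA; Kimi Team, 2025), and Gated DeltaNet-2 (GDN-2; Hatamizadeh et al., 2026). Zhang et al. (2026) showed that the GDN-2 state can grow exponentially, and they proposed KDA+ as a remedy. Their main theoretical result, Proposition 4.2 of that paper, bounds the KDA+ state by $\sqrt{3T/2}\,V$, however close the decay factors come to one.

The original proof treats the transition matrix and the write vector as separate objects and then relates them through a common matrix factor. However, **the KDA+ update is an entrywise average of two elementary updates, and convexity of the square is enough to control it.** The averaging weights are also the weights with which the model reads its memory. The cross terms from all channels therefore add up to a multiple of the retrieved value, and only a scalar quadratic is left to estimate.

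This paper makes the following contributions:

- *A scalar proof of the state norm bound.* We prove the main result of Zhang et al. at full strength, directly from the recurrence (Section 4.2).
- *Optimality of the constant.* One explicit gate schedule shows that $3/2$ cannot be lowered (Section 4.3).
- *A shorter computation of the GDN-2 erasure gain.* We recover Theorem 3.1 of Zhang et al. from a classical description of linear maps of the plane (Section 3).

The three arguments are independent. The main proof needs only the definitions in Section 2.2.

## 2. Preliminary

We follow the notation of Zhang et al. (2026) for one attention head. Token $t$ supplies a key $\mathbf k_t\in\mathbb R^{d_k}$ and a value $\mathbf v_t\in\mathbb R^{d_v}$, and it updates a state $\mathbf S_t\in\mathbb R^{d_k\times d_v}$. The product $\odot$, and squares and square roots of vectors, act entrywise.

### 2.1. The Gated Delta Rule and GDN-2

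Each token carries an erase gate $\mathbf b_t\in[0,1]^{d_k}$, a write gate $\mathbf w_t\in[0,1]^{d_v}$, and a decay vector $\mathbf d_t\in[0,1]^{d_k}$. Put $\mathbf D_t=\operatorname{Diag}(\mathbf d_t)$ and $\mathbf z_t=\mathbf w_t\odot\mathbf v_t$. The GDN-2 recurrence is

$$
\mathbf S_t=\bigl[\mathbf I-\mathbf k_t(\mathbf b_t\odot\mathbf k_t)^\top\bigr]\mathbf D_t\mathbf S_{t-1}+\mathbf k_t\mathbf z_t^\top. \tag{1}
$$

KDA is the case in which all entries of $\mathbf b_t$ and $\mathbf w_t$ share one value.

### 2.2. KDA+

With the same gates, KDA+ defines a gated key and a residual key,

$$
\mathbf u_t=\sqrt{\mathbf b_t}\odot\mathbf k_t,\qquad
\mathbf r_t=\sqrt{1-\mathbf d_t^2}\odot(\mathbf k_t-\mathbf u_t),
$$

and updates the state by

$$
\mathbf S_t=(\mathbf I-\mathbf u_t\mathbf u_t^\top)\mathbf D_t\mathbf S_{t-1}+(\mathbf u_t+\mathbf r_t)\mathbf z_t^\top. \tag{2}
$$

We assume only that $\|\mathbf k_t\|_2\le1$ and that all gate entries lie in $[0,1]$. This includes the unit keys and the gate ranges of the original model. All estimates are deterministic, so keys and gates may depend on the input in any way.

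## 3. Understanding the Erasure Gain of GDN-2

KDA+ was motivated by the fact that the erase operator in Eq. (1) can stretch a vector. The exact stretch is as follows.

**Theorem 3.1** (Erasure gain; Zhang et al., 2026, Theorem 3.1). *Suppose $d_k\ge2$, $\|\mathbf k\|_2=1$, and $\mathbf b\in[0,1]^{d_k}$. Put $\mathbf a=\mathbf b\odot\mathbf k$, $\mu=\mathbf k^\top\mathbf a$, and $\gamma=\|\mathbf a-\mu\mathbf k\|_2$. Then $\mathbf A=\mathbf I-\mathbf k\mathbf a^\top$ satisfies*

$$
\|\mathbf A\|_2=\frac{\sqrt{\mu^2+\gamma^2}+\sqrt{(2-\mu)^2+\gamma^2}}{2}. \tag{3}
$$

*This equals one when $\gamma=0$, that is, when $\mathbf a$ is a multiple of $\mathbf k$. It exceeds one otherwise.*

Appendix A derives Eq. (3) from the triangle inequality in $\mathbb C$. Geometrically, the gain is half the length of the path from $\mathbf 0$ to $2\mathbf k$ through $\mathbf a$, so any detour from the straight segment produces amplification.

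## 4. Proof Methodology for KDA+

Eq. (2) has a non-expansive transition. Adding up the norms of the writes therefore gives a bound linear in $T$. *Can the square-root bound be read off the recurrence just as directly?* It can, once the terms are grouped differently.

### 4.1. The Update as a Convex Combination

Eq. (2) acts on each column of the state separately. Fix a token and a column, and drop their indices. Let $\mathbf s$ and $\mathbf s^+$ be the column before and after the update, and let $z\in\mathbb R$ be the corresponding entry of $\mathbf z_t$. In terms of the scalar prediction error

$$
\delta=z-\mathbf u^\top\mathbf D\mathbf s,
$$

the update is $\mathbf s^+=\mathbf D\mathbf s+\delta\,\mathbf u+z\,\mathbf r$.

Write $\theta_i=\sqrt{b_i}$ and $c_i=\sqrt{1-d_i^2}$, so that $u_i=\theta_ik_i$ and $r_i=(1-\theta_i)c_ik_i$. Then

$$
s_i^+=\theta_i\underbrace{(d_is_i+k_i\delta)}_{\text{delta step}}+(1-\theta_i)\underbrace{(d_is_i+c_ik_iz)}_{\text{normalized write}}. \tag{4}
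$$

### 4.2. Stability Guarantees

**Theorem 4.1** (State norm bound; Zhang et al., 2026, Proposition 4.2). *For every $T\ge1$, the recurrence in Eq. (2) satisfies*

$$
\|\mathbf S_T\|_F^2\le\|\mathbf S_0\|_F^2+\frac32\sum_{t=1}^T\|\mathbf z_t\|_2^2. \tag{5}
$$

*In particular, if $\mathbf S_0=\mathbf 0$ and $\|\mathbf v_t\|_2\le V$ for all $t$, then $\|\mathbf S_T\|_F\le\sqrt{3T/2}\,V$.*

*Proof.* The two branches of Eq. (4) satisfy

$$
\begin{aligned}
(d_is_i+k_i\delta)^2&\le s_i^2+k_i^2\delta^2+2\delta\,k_id_is_i,\\
(d_is_i+c_ik_iz)^2&\le s_i^2+k_i^2z^2.
\end{aligned}
$$

The first line uses $d_i^2\le1$, and the second is Cauchy–Schwarz with $d_i^2+c_i^2=1$. By convexity of the square and $\theta_ik_i=u_i$,

$$
(s_i^+)^2\le s_i^2+k_i^2\max\{\delta^2,z^2\}+2\delta\,u_id_is_i.
$$

Sum over $i$, using $\sum_ik_i^2\le1$ and $\sum_iu_id_is_i=z-\delta$:

$$
\begin{aligned}
\|\mathbf s^+\|_2^2-\|\mathbf s\|_2^2
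&\le\max\{\delta^2,z^2\}+2\delta(z-\delta)\\
&=\max\Bigl\{z^2-(z-\delta)^2,\ \tfrac32z^2-\tfrac12(z-2\delta)^2\Bigr\}
\le\tfrac32z^2.
\end{aligned} \tag{6}
$$

Summing over columns and tokens gives Eq. (5). The last claim follows from $\|\mathbf z_t\|_2\le\|\mathbf v_t\|_2$. ∎

### 4.3. Optimality of the Constant

The estimates above do not weaken the leading constant, even along a whole trajectory started at zero.

**Proposition 4.2** (Matching growth). *Fix $d_k,d_v\ge1$, $V>0$, and $w\in(0,1)$. There is a sequence of unit keys, values of norm $V$, and gates with entries in $(0,1)$ for which Eq. (2), started at $\mathbf S_0=\mathbf 0$, gives*

$$
\|\mathbf S_T\|_F\ge wV\left(\sqrt{\frac{3T}{2}}-\frac23\right)\qquad\text{for all }T\ge1. \tag{7}
$$

Appendix B gives the sequence. Letting $T\to\infty$ and then $w\to1$ shows that no smaller constant can replace $3/2$ in either conclusion of Theorem 4.1. This is a worst-case statement and makes no claim about trained models.

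## 5. Comparison and Analysis

**Baseline.** The only earlier proof of Theorem 4.1 known to us is in Appendix C.2 of Zhang et al. (2026). With $\mathbf M=(\mathbf I-\mathbf u\mathbf u^\top)\mathbf D$, it reaches the one-step inequality in four stages:

1. It factors $\mathbf I-\mathbf M\mathbf M^\top=\mathbf L\mathbf L^\top$ for an explicit $d_k\times(d_k+1)$ matrix $\mathbf L$.
2. It constructs a vector $\boldsymbol\xi$ and verifies that $\mathbf u+\mathbf r=\mathbf L\boldsymbol\xi$.
3. It proves $\|\boldsymbol\xi\|_2^2\le3/2$ through a constrained polynomial inequality in $\|\mathbf u\|_2^2$, $\mathbf u^\top(\mathbf k-\mathbf u)$, and $\|\mathbf k-\mathbf u\|_2^2$.
4. It deduces a semidefinite inequality, turns this into a block contraction, and applies the contraction to the stacked state and value.

Section 4.2 needs none of these stages. The difficulty in stages 2 and 3 comes from the interaction term $\mathbf u^\top\mathbf r$ between the two write paths. Applying convexity before expanding keeps that term from appearing.

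**Strength.** The semidefinite inequality of stage 4 now follows as a consequence. Since Eq. (6) holds for all $\mathbf s$ and $z$, the matrix $[\,\mathbf M\ \ \sqrt{2/3}\,(\mathbf u+\mathbf r)\,]$ has norm at most one. Equivalently,

$$
(\mathbf u+\mathbf r)(\mathbf u+\mathbf r)^\top\preceq\tfrac32(\mathbf I-\mathbf M\mathbf M^\top).
$$

**Role of residual writing.** Eq. (6) explains the constant as $1+\tfrac12$. The normalized write costs at most $z^2$, and the cross term $2\delta(z-\delta)$ costs at most $z^2/2$. If $\mathbf r$ is removed from Eq. (2), the second branch of Eq. (4) becomes $d_is_i$ and costs nothing. Only the first entry of the maximum remains, and the same proof gives the constant $1$.

## 6. Related Work

### 6.1. Delta-rule Models and Normalized Recurrences

The KDA+ recurrence, its prediction-error form, and the statements of Theorems 3.1 and 4.1 are due to Zhang et al. (2026). So is the plan of summing a one-step energy inequality. Eq. (2) without $\mathbf r_t$ appeared earlier as FG²-GDN+ (Sun et al., 2026). The second branch of Eq. (4) has the form of the real-gated linear recurrent unit of Griffin (De et al., 2024), which pairs a decay $d$ with an input weight $\sqrt{1-d^2}$. Our contribution is to view KDA+ as an entrywise mixture of that unit and a delta step, and to use the mixture to prove the bound.

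### 6.2. Energy Arguments and Stability of Recurrent Models

Expanding a squared norm and rewriting the cross term through the prediction error is the classical analysis of the Widrow–Hoff rule (Cesa-Bianchi et al., 1996; see also Hassibi et al., 1996). Our treatment of the delta branch follows it. Convexity is also a familiar way to bound a memory that averages its old content with a bounded target; Wu (2026) is a recent example. That argument alone does not apply to Eq. (4), because $\delta$ depends on the whole column.

For asymmetric erasure, Wang (2026) and Urumbekov (2026) give exact tests for non-expansiveness under channel-wise decay, the latter following work of Su. Urumbekov also quotes the KDA+ bound and contrasts it with the linear bound given by non-expansiveness alone. Wadenbäck (2015) studies singular values of rank-one perturbations of orthogonal matrices. The complex form of a planar linear map used in Appendix A is standard (Ahlfors, 1966, Chapter I).

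## 7. Conclusion

Each entry of the KDA+ update averages a delta step and a normalized write. This reduces the $\sqrt{3T/2}\,V$ state bound to two scalar estimates and a completed square, with no matrix factorization. An explicit trajectory shows that the constant is the best possible.

# Appendix

## A. Proof of the Erasure Gain Formula

*Proof of Theorem 3.1.* Choose a two-dimensional subspace containing $\mathbf k$ and $\mathbf a$. The map $\mathbf A$ preserves it and is the identity on its orthogonal complement. Identify the subspace isometrically with $\mathbb C$, so that $\mathbf k$ becomes $1$ and $\mathbf a$ becomes $a=\mu+\mathrm i\gamma$. For $|x|=1$,

$$
|\mathbf Ax|=\bigl|x-\tfrac12(\bar ax+a\bar x)\bigr|=\tfrac12\bigl|(2-\bar a)x^2-a\bigr|.
$$

Since $x^2$ runs over the whole unit circle, the maximum is $\tfrac12(|2-a|+|a|)$. By the triangle inequality this is at least one, so it is the norm of $\mathbf A$ on the full space. This proves Eq. (3).

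The maximum equals one exactly when $a$ lies on the real segment $[0,2]$. Because $\mu=\sum_ib_ik_i^2\in[0,1]$, that happens exactly when $\gamma=0$. ∎

## B. A Trajectory with Matching Growth

*Proof of Proposition 4.2.* Let $\theta_t=1/\sqrt{6t}$, and take

$$
\mathbf k_t=\mathbf e_1,\qquad\mathbf v_t=V\mathbf e_1,\qquad\mathbf w_t=w\mathbf 1,\qquad\mathbf b_t=\theta_t^2\mathbf 1,\qquad\mathbf d_t=\sqrt{1-4\theta_t^2}\,\mathbf 1.
$$

All gate entries lie in $(0,1)$. Only the top-left entry $x_t$ of $\mathbf S_t$ can be nonzero, and Eq. (2) becomes

$$
x_t=m_tx_{t-1}+(3\theta_t-2\theta_t^2)\,wV,\qquad m_t=(1-\theta_t^2)\sqrt{1-4\theta_t^2}.
$$

In particular $x_t\ge0$ for all $t$. Moreover,

$$
m_t^2\ge(1-2\theta_t^2)(1-4\theta_t^2)\ge1-6\theta_t^2=\frac{t-1}{t}.
$$

Multiplying the recurrence by $\sqrt t$ therefore gives

$$
\sqrt t\,x_t\ge\sqrt{t-1}\,x_{t-1}+wV\left(\sqrt{\frac32}-\frac1{3\sqrt t}\right).
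$$

Sum over $t=1,\dots,T$, use $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$, and divide by $\sqrt T$ to obtain Eq. (7). ∎
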